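# The Statistical Cost of 1-Slack Training with Bounded Queries

Claude

*Autonomous unpublished manuscript*

**Abstract** The 1-slack cutting-plane algorithm trains a structural SVM in a number of iterations that depends neither on the sample size nor on the number of outputs. The exact SVM solution also generalizes at a rate that is independent of the number of outputs. We show that these two guarantees do not combine. Let $C$ be the regularization constant, $R$ the feature radius, and $\Delta\le CR^2$ a bound on the loss. The goal is expected suboptimality $\delta\le\Delta/1000$ in the population version of the SVM objective, and we write $T=CR^2/\delta$. We consider all randomized learners that see only averaged constraints and that, like the cutting-plane algorithm, query inside the ball $\|w\|^2\le 2C\Delta$. Over tasks of arbitrary dimension with at most $M$ outputs, where $M\ge T^5$, the optimal worst-case number of separation oracle calls is $\Theta(T^2\min\{\log M,T\})$. The cutting-plane algorithm attains it. The lower bound also gives tasks on which that algorithm, with probability 0.9, stops at a classifier that is wrong on at least half of all inputs, while the exact solution is never wrong. Finally, some restriction on the queries is necessary, since Gaussian perturbations reduce the cost to $O(T^2\log^{3/2}T\sqrt{\log M})$.

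**Key words:** Structural SVMs, Cutting-Plane Methods, Oracle Complexity, Generalization, Lower Bounds

## 1 Introduction

Suppose we want to learn a predictor with very many possible outputs, such as tag sequences or parse trees. Structural SVMs are attractive here for two reasons. The first is computational. The 1-slack algorithm of Joachims et al (2009) solves the training problem to precision $\varepsilon$ in $O(CR^2/\varepsilon)$ iterations. Each iteration calls a separation oracle once per example and averages the $n$ answers into one constraint. The second reason is statistical. By stability, the exact solution has expected suboptimality $O(CR^2/n)$ in the population objective. Neither bound involves the size of the output space $\mathcal Y$.

It is tempting to add the two bounds. With $T=CR^2/\delta$, this suggests that $O(T)$ examples and $O(T)$ iterations give population accuracy $\delta$, for a total of $O(T^2)$ oracle calls. For binary classification this is correct (Sridharan et al, 2008). For general convex losses it is false, since methods that see only averaged gradients can need on the order of $T^2$ iterations (Amir et al, 2021b). However, the loss in that counterexample is not polyhedral, and it contains a maximum over more than $2^n$ terms. It does not cover the usual situation in structured prediction, where $\log|\mathcal Y|$ is proportional to the length of one sentence and is far smaller than $n$.

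In this paper, we determine the cost between these two extremes. We study all learners that access the sample through averaged constraints, queried in the ball $\|w\|^2\le 2C\Delta$. With $n$ examples and $t\le n$ queries, and with at least $27n^3$ outputs allowed, their optimal worst-case suboptimality is of order

$$\min\left\{\Delta,\ \frac{CR^2}{t}+CR^2\sqrt{\frac{\min\{n,\log|\mathcal Y|\}}{nt}}\right\}.$$

The square-root term depends on the total number $nt$ of oracle calls. Under the conditions given in the abstract, accuracy $\delta$ therefore costs $\Theta(T^2\min\{\log|\mathcal Y|,T\})$ calls, however the budget is divided between examples and iterations. These bounds are tight up to universal constants. In this model, no stabilization, line search, or post-processing improves on the algorithm of Joachims et al (2009) by more than a constant factor.

Improvements are possible outside the model. Stochastic subgradient methods use individual oracle answers and need only $O(T)$ calls (Lacoste-Julien et al, 2012). We show that even with averaged constraints, queries of unrestricted norm reduce $\log|\mathcal Y|$ to its square root, up to logarithmic factors in $T$.

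## 2 Structural SVMs and 1-Slack Learners

A *task* consists of a finite set $\mathcal Y$ of at least two labels, a loss $\Delta(y,\bar y)\in[0,\Delta]$ with $\Delta(y,y)=0$, a feature map $\Psi$ into $\mathbb R^N$, and a distribution $P$ of examples $z=(x,y)$. We write

$$a_z(\bar y)=\Psi(x,y)-\Psi(x,\bar y),\qquad b_z(\bar y)=\Delta(y,\bar y),$$

and assume throughout that $\|a_z(\bar y)\|\le R$ and $0<\Delta\le CR^2$. A weight vector $w$ predicts a maximizer of $\langle w,\Psi(x,\cdot)\rangle$. Its loss is at most the margin-rescaled hinge loss

$$f_z(w)=\max_{\bar y\in\mathcal Y}\{b_z(\bar y)-\langle a_z(\bar y),w\rangle\}.$$

We call the expression in braces the *score* of $\bar y$. For an i.i.d. sample $S=(z_1,\dots,z_n)$, the training and population objectives are

$$F_S(w)=\frac{\|w\|^2}{2C}+\frac1n\sum_{i=1}^n f_{z_i}(w),\qquad F_P(w)=\frac{\|w\|^2}{2C}+\mathbb E_z f_z(w).$$

Their minimizers are $w_S$ and $w_P$. We call $w$ an *$\varepsilon$-solution* if $F_S(w)\le F_S(w_S)+\varepsilon$. Its *excess* is $\operatorname{exc}(w)=F_P(w)-F_P(w_P)$.

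**Definition 1.** (1-SLACK LEARNER)
A *1-slack learner* is given $N,n,C,R,\Delta$ and a bound on $|\mathcal Y|$. It makes at most $t$ adaptive queries $w\in\mathbb R^N$. For each query, the separation oracle finds a label $\hat y_i$ of maximum score for every $z_i$, with ties broken by a fixed order on $\mathcal Y$. The learner receives only

$$\bar a=\frac1n\sum_i a_{z_i}(\hat y_i),\qquad \bar b=\frac1n\sum_i b_{z_i}(\hat y_i).$$

It finally outputs any vector $\hat w$. It may use randomization and unlimited computation, and its *cost* is $nt$. The learner is *bounded* if all its queries satisfy $\|w\|^2\le 2C\Delta$.

The learner is not given $\Psi$. Equivalently, $\Psi$ is public and each input lists its own feature vectors. The ball in the definition contains every $w$ with $F_S(w)\le F_S(0)$.

By *the cutting-plane algorithm* we mean Algorithm 3 of Joachims et al (2009), without the per-example cache of their implementation. It is a bounded 1-slack learner, because $w=0$ with slack $\Delta$ is feasible in each of its quadratic programs. By their Theorems 3 and 5, for $\varepsilon\le CR^2$ it returns an $\varepsilon$-solution within $c_1CR^2/\varepsilon$ iterations, where $c_1$ is a universal constant.

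Slack-rescaling needs no separate treatment. Its hinge loss is the one above with $a_z(\bar y)$ replaced by $b_z(\bar y)a_z(\bar y)$, so our upper bounds hold with $\Delta R$ in place of $R$. In Theorem 1 below, every wrong label has loss at least $\Delta/2$. Dividing its vector by its loss transfers that theorem, with $\Delta R/2$ in place of $R$.

Earlier lower bounds for cutting-plane training concern the training objective (Joachims et al, 2009; Zhang et al, 2010). Measuring runtime against test performance goes back to Bottou and Bousquet (2007) and Shalev-Shwartz and Srebro (2008). Uniform generalization bounds with a logarithmic dependence on the number of outputs are known (e.g., Mustafa et al, 2021), but they do not show that a training algorithm must pay this factor.

In stochastic convex optimization, overfitting has been proved for gradient descent and for empirical risk minimizers (Amir et al, 2021a; Schliserman et al, 2024; Livni, 2024; Burla and Livni, 2026). The parameter of interest in those works is the dimension. Closest to this paper is the lower bound of Amir et al (2021b) for all full-batch methods on a ball. We borrow four of their devices: a weak signal hidden under orthogonal noise, a small linear term that records the sample, an offset that forces the learner to use this record, and a random embedding in the style of Woodworth and Srebro (2016). The new difficulty is that one label can carry only $\log_2|\mathcal Y|$ bits about the sample. We therefore divide the inputs into groups, let each label describe one group, and force the learner to spread its queries over all groups.

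## 3 Lower Bound

**Theorem 1.** (LOWER BOUND FOR BOUNDED 1-SLACK LEARNERS)
*Let $n,t,m$ be positive integers with $m\le n$, and let*

$$\delta_0=\frac1{700}\min\left\{\Delta,\ CR^2\max\left\{\frac1t,\sqrt{\frac m{nt}}\right\}\right\}.$$

*For every bounded 1-slack learner with $n$ examples and $t$ queries, there is a task with $|\mathcal Y|\le 7t^22^m$, with $N$ polynomial in $n$, $t$ and $CR^2/\Delta$, and with loss at least $\Delta/2$ on every wrong label, such that:*

*(a) For every sample, the exact solution $w_S$ has test error rate $0$.*

*(b) With probability at least $0.9$ over the sample and the learner's randomness, $\operatorname{exc}(\hat w)\ge\delta_0$. On the same event, if $\hat w$ is a $\delta_0$-solution, then its test error rate is at least $1/2$.*

### 3.1 Construction

Divide features by $R/3$, weights by $CR/3$, and losses by $CR^2/9$. This divides both objectives by $CR^2/9$, so we may assume $C=1$, $R=3$, and $\Delta\le9$. Queries then have norm at most $W=\sqrt{2\Delta}$, and $2W\le 9$. Define

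$$q=\min\left\{\left\lceil\frac{4n}m\right\rceil,t+1\right\},\qquad K=\left\lceil\frac{4t}q\right\rceil,$$

$$\gamma^2=\min\left\{\frac\Delta{32},\frac1{2(q+1)\sqrt K}\right\},\qquad \sigma^2=(q+1)\gamma^2.$$

We have $2\le q\le\min\{5n/m,2t\}$ and $K\le2t$. Also $(q+1)\sqrt K\le\frac32\sqrt{q(4t+q)}\le4\sqrt{qt}$. It follows that

$$\delta_0\le\frac{\gamma^2}4,\qquad \sigma^2\le\frac1{2\sqrt K},\qquad 2\gamma W\le\frac\Delta2. \tag{1}$$

We need four small numbers of decreasing size:

$$\eta=\frac{\gamma^4}{360},\qquad \tau=\frac\eta9,\qquad \rho=\frac{\tau\eta}{1296\,n^3t^2},\qquad \theta=\frac{\rho\tau\eta}{48n}.$$

The input space $\mathcal X$ is the disjoint union of *groups* $\mathcal X_1,\dots,\mathcal X_q$ of size $m$, so $|\mathcal X|\le5n$. Inputs are uniformly distributed, and the correct label is always $y^\circ$. We identify an example with its input.

We first define the features in an auxiliary Euclidean space $E$. It has an orthonormal basis consisting of $\mu_0,\dots,\mu_q$, a vector $e_x$ for each input, and a vector $e_{j,B,k}$ for all $1\le j\le q$, $B\subseteq\mathcal X_j$, and $1\le k\le 2t$. With $\mathbf 1=\sum_xe_x$, let

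$$u_{j,B}=\frac1{\sqrt K}\sum_{k\le K}e_{j,B,k},\qquad r_B=\rho\sum_{x\in B}\left(e_x-\frac{\mathbf 1}{2n}\right).$$

Then $\|r_B\|\le3n\rho$. The labels are as follows, where $[\cdot]$ denotes an indicator.

| Label $y$ | Vector $\phi_x(y)$ | Loss $b(y)$ |
|---|---|---|
| correct label $y^\circ$ | $0$ | $0$ |
| guard | $\tau e_x+\sigma\mu_0$ | $\Delta$ |
| decoy $(j,B,k)$ | $\tau e_x+\sigma\mu_j+e_{j,B,k}+r_B$ | $\Delta-\eta-3\theta[k>K]$ |
| trap $(j,B)$ | $\tau e_x+\sigma\mu_j-[x\in B]\,u_{j,B}$ | $\Delta-2\eta$ |

There are $2+q2^m(2t+1)\le7t^22^m$ labels. All vectors have norm at most $2$, and all wrong labels have loss in $[\Delta/2,\Delta]$. The vector $\phi^*=\frac{\sigma}{q+1}\sum_{j=0}^q\mu_j$ has squared norm $\gamma^2$, and its inner product with the vector of every wrong label is $\gamma^2$.

The idea is that the learner sees the useful direction $\mu_j$ only inside decoys, mixed with noise. Averaging $K$ decoys leaves a residue along $u_{j,B}$, and the trap turns this residue into an error on the inputs in $B$. The terms $\tau e_x$ and $r_B$ make the oracle choose for $B$ exactly the inputs of the group that are missing from the sample. The errors are thus invisible during training.

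The actual features are $\Psi(x,y)=-G\phi_x(y)$ for a linear map $G:E\to\mathbb R^N$, so that $a_x(y)=G\phi_x(y)$. Write $\bar\phi(y)=\frac1n\sum_i\phi_{x_i}(y)$ and $w^*=G\phi^*$. The following lemma is proved in the Appendix.

**Lemma 1.** (EMBEDDING)
*There are $N$, polynomial in $n$, $t$ and $1/\Delta$, and a map $G$ such that, for all inputs $x$ and wrong labels $y$,*

$$\|G\phi_x(y)\|\le3,\quad\|Ge_x\|\le2,\quad\langle G\phi_x(y),w^*\rangle\ge\gamma^2-\theta,\quad\|w^*\|^2\le\gamma^2+\theta. \tag{2}$$

*Moreover, with probability at least $0.9$, the following holds for all $i\le t$. Suppose the first $i$ answers are $(G\bar\phi(y_l),b(y_l))$, $l\le i$, and the learner's next query or output $w$ has norm at most $W$. Then some $v\in\operatorname{span}\{\bar\phi(y_1),\dots,\bar\phi(y_i)\}$ with $\|v\|\le2W$ satisfies*

$$|\langle G\phi_x(y),w\rangle-\langle\phi_x(y),v\rangle|\le\theta\qquad\text{for all }x,y. \tag{3}$$

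### 3.2 Answers of the Separation Oracle

Let $B_j$ be the set of inputs in $\mathcal X_j$ that do not occur in $S$. Call a sequence of labels *admissible* if

- each label is the guard or a decoy of the form $(j,B_j,k)$, and
- a decoy $(j,B_j,k)$ with $k>K$ occurs only after all of $(j,B_j,1),\dots,(j,B_j,K)$ have occurred.

Consider an admissible sequence with label set $H$, and let $w$ and $v=\sum_{y\in H}\alpha_y\bar\phi(y)$ be as in Lemma 1. Put $\alpha_y=0$ for $y\notin H$. Let $s_0$ be the coefficient of the guard, and let $s_j$ be the sum of the coefficients of the decoys of group $j$. Define

$$s=\sum_{j=0}^qs_j,\qquad \beta_j=\langle\sigma\mu_j,v\rangle=\sigma^2s_j,\qquad\beta=\min_{0\le j\le q}\beta_j.$$

The coefficient of a decoy $(j,B,k)$ equals $\langle e_{j,B,k},v\rangle$, so it has absolute value at most $9$. By (3), the score of a wrong label $y$ on input $x$ is within $\theta$ of $A_x(y)-\tau\langle e_x,v\rangle$, where

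$$\begin{aligned}
A_x(\text{guard})&=\Delta-\beta_0,\\
A_x(j,B,k)&=\Delta-\eta-3\theta[k>K]-\beta_j-\alpha_{(j,B,k)}-\langle r_B,v\rangle,\\
A_x(j,B)&=\Delta-2\eta-\beta_j+[x\in B]\langle u_{j,B},v\rangle .
\end{aligned}$$

In particular, a wrong label of maximum score maximizes $A_x$ up to $2\theta$. Note that $|\tau\langle e_x,v\rangle|\le\eta$ and $|\langle r_B,v\rangle|\le27n\rho$. Using the guard or a trap $(j,\emptyset)$, we obtain

$$f_x(w)\ge\Delta-\beta-4\eta\qquad\text{for every input }x. \tag{4}$$

**Lemma 2.** (ORACLE ANSWERS)
*On the event of Lemma 1, all training examples return the same label in each query, and the sequence of these labels is admissible.*

*Proof.* We use induction on the number of queries, so $|H|<t$. In particular, every group has a decoy $(j,B_j,k)$ outside $H$. Let $\omega=54n\rho+5\theta$, and note that $\omega\le\eta/(12t^2)$.

We first exclude the correct label. Since $\sum_j\langle\mu_j,v\rangle^2\le4W^2$, we have $\beta\le2W\sigma/\sqrt{q+1}=2\gamma W\le\Delta/2$. By (4), the maximum score is positive, so $y^\circ$ is not returned.

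Next we exclude the traps. If $x$ occurs in $S$ and $x\in B$, then $B\ne B_j$, and so $\langle u_{j,B},v\rangle=0$. Hence $A_x(j,B)=\Delta-2\eta-\beta_j$ for every trap and every training input. A decoy of group $j$ outside $H$ exceeds this value by at least $\eta-3\theta-27n\rho>2\theta$.

All maximizers are therefore among the guard and the decoys. The true scores of these labels depend on $x$ only through the common term $-\tau\langle Ge_x,w\rangle$. So all training examples return the same label $y$. If $y$ is the guard or belongs to $H$, the sequence remains admissible. Assume from now on that $y=(j,B,k)\notin H$.

We claim that $s\ge\eta/2$. Compare $y$ with three kinds of competitors:

- The guard gives $\beta_0\ge\beta_j+\eta-\omega$.
- A decoy of group $i$ outside $H$ gives $\beta_i\ge\beta_j-\omega$.
- A decoy $y'\in H$ of group $j$ gives $\alpha_{y'}\ge-\omega$. Since $\sigma\le1$, it follows that $\beta_j\ge-t\omega$.

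Summing over $i=0,\dots,q$ yields

$$\sigma^2s=\sum_{i=0}^q\beta_i\ge\eta-(q+1)(t+1)\omega\ge\eta-6t^2\omega\ge\eta/2,$$

which proves the claim.

Let $p=\frac1n\sum_ie_{x_i}$. The component of $v$ in the span of the $e_x$ is $\tau sp$ plus a combination of at most $t$ vectors $r_{B'}$, with coefficients of size at most $9$. The quantity $\langle e_x-\mathbf 1/(2n),p\rangle$ is at least $1/(2n)$ if $x$ occurs in $S$, and it equals $-1/(2n)$ otherwise. If $B\ne B_j$, we therefore get

$$\langle r_B-r_{B_j},v\rangle\ge\frac{\rho\tau s}{2n}-6n\rho\cdot27nt\rho\ge\frac{\rho\tau\eta}{4n}-\frac{\rho\tau\eta}{8n}=6\theta .$$

A decoy $(j,B_j,k')$ outside $H$ would then exceed $A_x(y)$ by at least $3\theta$, which is impossible. Thus $B=B_j$. Finally, if $k>K$, any decoy $(j,B_j,k')\notin H$ with $k'\le K$ would exceed $A_x(y)$ by $3\theta$. So no such decoy exists, and the extended sequence is admissible. □

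### 3.3 Proof of Theorem 1

By (2), $f_x(w^*)\le\Delta-\gamma^2+\theta$ for all $x$. Hence

$$\max\{F_S(w^*),F_P(w^*)\}\le\Delta-\gamma^2/2+\eta. \tag{5}$$

*Part (a).* Since $F_S(0)=\Delta$, we have $\|w_S\|\le W$. Averaging the scores of the guard and the traps $(j,\emptyset)$ gives $f_x(w_S)\ge\Delta-3\eta-\langle w^*,w_S\rangle$. Completing the square,

$$F_S(w_S)\ge\Delta-\gamma^2/2-4\eta+\tfrac12\|w_S-w^*\|^2.$$

Together with (5), this gives $\|w_S-w^*\|\le\sqrt{10\eta}=\gamma^2/6$. For every input and every wrong label, it follows that $\langle a_x(y),w_S\rangle\ge\gamma^2-\theta-\gamma^2/2>0$. So $w_S$ always predicts $y^\circ$.

*Part (b).* If $\|\hat w\|>W$, both objectives exceed $\Delta$ at $\hat w$. By (1) and (5), $\hat w$ then has excess at least $\delta_0$ and is not a $\delta_0$-solution. Otherwise, on the event of Lemma 1, we apply the notation of Section 3.2 to $w=\hat w$ and the final sequence of labels. We show that

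$$F_P(\hat w)\ge\Delta-4\eta. \tag{6}$$

If $\beta\le0$, this follows from (4). Suppose $\beta>0$. Then every group occurs in the sequence, so $q\le t$. Hence $q=\lceil4n/m\rceil$, and the sample contains at most a quarter of the inputs.

Call a group *light* if none of its decoys with $k>K$ has occurred. By Lemma 2, every other group has used more than $K$ queries, so at most $t/K\le q/4$ groups are not light. At least half of all inputs $x$ therefore lie in $B_j$ for some light group $j$. For such a group, (1) gives $\langle u_{j,B_j},v\rangle=s_j/\sqrt K\ge2\beta_j$. The trap $y=(j,B_j)$ then satisfies

$$\langle a_x(y),\hat w\rangle\le\beta_j-2\beta_j+\eta+\theta\le-\beta+2\eta. \tag{7}$$

So $f_x(\hat w)\ge\Delta+\beta-4\eta$ on at least half of the inputs. Averaging with (4) on the remaining inputs proves (6). Now (5) and (6) give $\operatorname{exc}(\hat w)\ge\gamma^2/2-5\eta\ge\gamma^2/4\ge\delta_0$.

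If $\hat w$ is a $\delta_0$-solution, then (1), (4) and (5) give $\beta\ge\gamma^2/4-5\eta>2\eta$. By (7), a trap outranks the correct label on at least half of the inputs. □

## 4 Upper Bound

The matching upper bound holds for every $\varepsilon$-solution, however it was found. The proof combines the Bregman decomposition of Carmon et al (2024) with Gaussian perturbations, as used in PAC-Bayesian margin bounds (McAllester, 2007).

Subdifferentiation and expectation commute for Lipschitz convex functions on $\mathbb R^N$ (Rockafellar and Wets, 1982). We can therefore choose $g_z\in\partial f_z(w_P)$ with $\mathbb E_zg_z=-w_P/C$. Define

$$D_z(v)=f_z(w_P+v)-f_z(w_P)-\langle g_z,v\rangle,$$

and let $D_P$ and $D_S$ be its population and sample means. The function $D_z$ is a maximum of $|\mathcal Y|$ affine functions with slopes of norm at most $2R$, and $0\le D_z(v)\le2R\|v\|$.

**Lemma 3.** (LOCALIZATION)
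*Suppose $\mathbb E[F_S(\hat w)-F_S(w_P)]\le\varepsilon$, and let $v=\hat w-w_P$. Then*

$$\operatorname{exc}(\hat w)=\frac{\|v\|^2}{2C}+D_P(v),\qquad \mathbb E\left[\frac{\|v\|^2}{4C}+D_S(v)\right]\le\varepsilon+\frac{CR^2}n.$$

*Proof.* The identity follows by expanding $F_P$ around $w_P$. Likewise,

$$F_S(\hat w)-F_S(w_P)=\frac{\|v\|^2}{2C}+D_S(v)+\langle d,v\rangle,\qquad d=\frac1n\sum_ig_{z_i}-\mathbb E_zg_z.$$

It remains to use $|\langle d,v\rangle|\le C\|d\|^2+\|v\|^2/(4C)$ and $\mathbb E\|d\|^2\le R^2/n$. □

**Theorem 2.** (EXCESS OF APPROXIMATE SOLUTIONS)
*Let $\varepsilon'=\varepsilon+CR^2/n$ and $\ell=\ln(2n|\mathcal Y|)$. On every task, any procedure that returns an $\varepsilon$-solution $\hat w$ satisfies*

$$\mathbb E\operatorname{exc}(\hat w)\le6\varepsilon'+76R\sqrt{C\varepsilon'\ell/n}. \tag{8}$$

*Proof.* Let $v=\hat w-w_P$ and $V=2\sqrt{C\varepsilon'}$. By Lemma 3, $\mathbb E\|v\|^2\le V^2$. Fix a level $\lambda>0$, and let $\zeta$ be an independent centered Gaussian vector with covariance $\frac{\lambda^2}{8R^2\ell}I$. A union bound over the affine pieces gives, for every $z$ and $v$,

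$$\Pr_\zeta\big[|D_z(v+\zeta)-D_z(v)|>\lambda\big]\le2|\mathcal Y|e^{-\ell}=1/n. \tag{9}$$

Let $\pi_P(u)$ and $\pi_S(u)$ be the probability and the sample frequency of the event $D_z(u)>2\lambda$. Put $\Phi(u)=n(\pi_P(u)/2-\pi_S(u))$. For fixed $u$ we have $\mathbb E_Se^{\Phi(u)}\le1$, since $1-(1-e^{-1})\pi\le e^{-\pi/2}$ for $\pi\in[0,1]$.

The Donsker–Varadhan inequality, applied to the Gaussians centered at $v$ and at $0$, gives

$$\mathbb E_\zeta\Phi(v+\zeta)\le\frac{4R^2\ell\|v\|^2}{\lambda^2}+\ln\mathbb E_\zeta e^{\Phi(\zeta)}.$$

By Jensen's inequality, the last term has expectation at most $0$. Let $z$ be a fresh example and let $z_I$ be a uniformly chosen training example. Taking expectations and applying (9) to both, we obtain

$$\Pr[D_z(v)>3\lambda]\le2\Pr[D_{z_I}(v)>\lambda]+\frac3n+\frac{8R^2V^2\ell}{n\lambda^2}. \tag{10}$$

Now $\mathbb ED_P(v)=3\int_0^\infty\Pr[D_z(v)>3\lambda]\,d\lambda$. Below $\lambda_0=RV\sqrt{\ell/n}$ we bound the integrand by $1$. Above $\lambda_1=RV\sqrt n$ we use Markov's bound $4R^2V^2/(9\lambda^2)$. On the remaining interval, if there is one, we use (10). This yields

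$$\mathbb ED_P(v)\le6\,\mathbb ED_S(v)+3\lambda_0+\frac{9\lambda_1}n+\frac{24R^2V^2\ell}{n\lambda_0}+\frac{4R^2V^2}{3\lambda_1}\le6\,\mathbb ED_S(v)+38RV\sqrt{\frac\ell n}.$$

Lemma 3 completes the proof. □

For very large output spaces we use the classical stability bound instead. It states that $\mathbb E[F_P(w_S)-F_S(w_S)]\le4CR^2/n$ (Shalev-Shwartz and Ben-David, 2014, Corollary 13.6), and hence $\mathbb E\operatorname{exc}(w_S)\le4CR^2/n$. An $\varepsilon$-solution lies within $\sqrt{2C\varepsilon}$ of $w_S$, and $F_P-F_S$ is $2R$-Lipschitz. Therefore

$$\mathbb E\operatorname{exc}(\hat w)\le\varepsilon+4CR^2/n+2R\sqrt{2C\varepsilon}. \tag{11}$$

## 5 Consequences

All constants hidden in this section are universal, and worst cases are taken over tasks of any dimension.

### 5.1 Does the Stopping Criterion Protect the Predictions?

Joachims et al (2009, Section 5.7) observe that their approximate solutions predict as well as those of the $n$-slack algorithm. In the worst case, however, a small $\varepsilon$ does not ensure that the predictions resemble those of the exact solution.

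Let $c_1\Delta^2/(CR^2)\le\varepsilon\le\Delta/700$. Apply Theorem 1 with $t=\lfloor c_1CR^2/\varepsilon\rfloor$ and $m=\lceil nt\Delta^2/(CR^2)^2\rceil$. Then $m\le n$ and $\delta_0=\Delta/700\ge\varepsilon$. We obtain a task with

$$\log|\mathcal Y|=O\left(\frac{n\Delta^2}{CR^2\varepsilon}+\log\frac{CR^2}\varepsilon\right)$$

on which the exact solution makes no errors. On the same task, with probability at least $0.9$, the cutting-plane algorithm with precision $\varepsilon$ has test error rate at least $1/2$.

### 5.2 How Much Can $t$ Iterations Achieve?

**Corollary 1.** (OPTIMAL EXCESS)
*Let $t\le n$ and $M\ge27n^3$. Over tasks with $|\mathcal Y|\le M$, the optimal worst-case expected excess of a bounded 1-slack learner with $n$ examples and $t$ queries is*

$$\Theta\left(\min\left\{\Delta,\ \frac{CR^2}t+CR^2\sqrt{\frac{\min\{n,\log M\}}{nt}}\right\}\right).$$

*Proof.* For the lower bound, apply Theorem 1 with $m=\min\{n,\lfloor\log_2(M/(7t^2))\rfloor\}$, and note that $M/(7t^2)\ge M^{1/3}\ge3$.

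For the upper bound, the output $0$ has excess at most $\Delta\le CR^2$. This also settles the case $t<c_1$. Otherwise, run the cutting-plane algorithm with $\varepsilon=c_1CR^2/t$. Then $\varepsilon'=O(CR^2/t)$ and $\ell=O(\log M)$, and the claim follows from (8) and (11). □

### 5.3 How Many Oracle Calls Does Learning Take?

The next result assumes no relation between $n$ and $t$.

**Corollary 2.** (OPTIMAL COST)
*Let $0<\delta\le\Delta/1000$, $T=CR^2/\delta$, and $M\ge T^5$. Among bounded 1-slack learners with expected excess at most $\delta$ on all tasks with $|\mathcal Y|\le M$, the smallest cost is*

$$nt=\Theta\big(T^2\min\{\log M,\,T\}\big).$$

*The cutting-plane algorithm attains this order for suitable $n$ and $\varepsilon$.*

*Proof.* For the upper bound, there are two choices. In (8), take $\varepsilon$ to be a small constant times $\delta$ and $n$ a large constant times $T\log M$. Then $t=O(T)$. In (11), take $\varepsilon$ to be a small constant times $\delta/T$ and $n=\lceil12T\rceil$. Then $t=O(T^2)$.

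For the lower bound, Lemma 4 in the Appendix gives $n\ge T/8$. This settles the case $t\ge T^2$. Otherwise, apply Theorem 1 with $m=\min\{n,\lfloor\log_2(M/(7T^4))\rfloor\}$. Since $M/T^4\ge M^{1/5}\ge T\ge1000$, we have $m=\Omega(\min\{T,\log M\})$. The theorem gives $\delta\ge0.9\,\delta_0$. As $\delta<0.9\Delta/700$, this forces

$$\delta\ge\frac{0.9}{700}\,CR^2\sqrt{\frac m{nt}},$$

and so $nt=\Omega(T^2m)$. □

### 5.4 Is the Bound on the Queries Needed?

The lower bound relies on a faint record of the sample inside each query. Gaussian noise in every coordinate can hide such a record. The norm of the noise grows with $N$, but its effect on the hinge loss grows only like $\sqrt{\log|\mathcal Y|}$. The following argument is adapted from differential privacy (Jain and Thakurta, 2014; Dwork et al, 2015).

**Theorem 3.** (PERTURBED QUERIES)
*Let $T=CR^2/\delta\ge8$ and $M\ge2$. There is a 1-slack learner, not bounded, with $t=\lceil T\ln T\rceil$ and $n=\lceil T\sqrt{2\ln T\ln(2M)}\rceil$, whose expected excess is $O(\delta)$ on every task with $|\mathcal Y|\le M$.*

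*Proof.* Let $\zeta_1,\zeta_2,\dots$ be independent $\mathcal N(0,\nu^2I)$ vectors, where $\nu^2=R^2t/(T^2\ln(2M))$. Starting from $u_1=Z_1=0$, the learner queries $u_k+Z_k$, receives $(\bar a_k,\bar b_k)$, and sets

$$u_{k+1}=\frac Ck\sum_{i\le k}\bar a_i,\qquad Z_{k+1}=\frac Ck\sum_{i\le k}\zeta_i.$$

It outputs $\hat w=\frac1t\sum_{k\le t}u_k$.

Write $|Z|_z=\max_y|\langle a_z(y),Z\rangle|$. The noise is independent of all examples, and $\mathbb E|Z_{k+1}|_z\le RC\nu\sqrt{2\ln(2M)/k}$. Hence, for every $z$,

$$\frac1t\sum_{k\le t}\mathbb E|Z_k|_z\le2\sqrt2\,\delta. \tag{12}$$

We first bound the training objective. The function $h_k(u)=\|u\|^2/(2C)+\bar b_k-\langle\bar a_k,u\rangle$ is at most $F_S$ everywhere, and $h_k(u_k)\ge F_S(u_k)-\frac2n\sum_i|Z_k|_{z_i}$. The $u_k$ are the iterates of online gradient descent on the $h_k$ with step sizes $C/k$. They and $w_P$ lie in the ball of radius $CR$, where the gradients have norm at most $2R$. The regret is therefore at most $2CR^2(1+\ln t)$ (Hazan et al, 2007, Theorem 1). By convexity and (12), $\mathbb E[F_S(\hat w)-F_S(w_P)]=O(\delta)$.

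Let $v=\hat w-w_P$. Since $n\ge T$, Lemma 3 reduces the theorem to showing that $\mathbb ED_P(v)\le e^2\,\mathbb ED_S(v)+O(\delta)$. Put $\bar Z=\frac1t\sum_{k\le t}Z_k$ and

$$Q_z=\min\left\{1,\frac{D_z(v+\bar Z)}{4CR^2}\right\}.$$

Since $D_z(v)\le4CR^2$, we have $|4CR^2Q_z-D_z(v)|\le2|\bar Z|_z$. By (12), this has expectation $O(\delta)$ for fresh and for training examples.

The queries, and hence $Q_z$ for fixed $z$, are functions of the noisy answers $\bar a_k+\zeta_k$. At a given query, replacing one training example changes $\bar a_k$ by at most $2R/n$. The Rényi divergence of order $r$ between two Gaussians with covariance $\nu^2I$ and means at distance $d$ is $rd^2/(2\nu^2)$, and such bounds add under adaptive composition (Mironov, 2017). For $r=\ln T$, the two laws of the noisy answers thus have divergence at most $2rtR^2/(n\nu)^2\le1$.

Fix $S$ and $z$. Let $\mathbb E'$ denote expectation over the noise when the learner runs on $S$, and let $\mathbb E''$ denote the same with $z_i$ replaced by $z$. Hölder's inequality and $T^{1/r}=e$ give

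$$\mathbb E'Q_z\le(e\,\mathbb E''Q_z)^{1-1/r}\le e^2(\mathbb E''Q_z+1/T).$$

On the left $z$ is a fresh example, and on the right it is a training example. Averaging over $S$, $z$ and $i$, and multiplying by $4CR^2=4T\delta$, proves the required inequality. □

This learner has cost $O(T^2\log^{3/2}T\sqrt{\log M})$. That is below the bound of Corollary 2 whenever $\log^3T\ll\log M\ll T^2/\log^3T$, so the corollary does not extend to arbitrary queries.

## 6 Conclusions

We determined, up to constants and in the parameter range of Corollary 2, how many separation oracle calls a bounded 1-slack learner needs to minimize the population objective of a structural SVM. The cutting-plane algorithm is optimal in this class. Its cost contains a factor $\min\{\log|\mathcal Y|,T\}$ that appears neither in its iteration bound nor in the sample complexity of the exact solution.

Three questions remain open. We have not determined the exact excess for all $t>n$. We have no lower bound matching Theorem 3. Finally, the features of our hard tasks do not decompose over parts of the output, so the lower bound does not decide whether chain or grammar models must pay the same factor.

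## Appendix

*Proof of Lemma 1.* Let $G$ have independent $\mathcal N(0,1/N)$ entries. For two fixed vectors of norm at most $2$, the map $G$ preserves their inner product up to $\theta$, except with probability $O(e^{-cN\theta^2})$ for a universal $c>0$. This follows from polarization and the chi-square tail bound. Property (2) follows from $O(|\mathcal X||\mathcal Y|)$ such events.

Now fix the sample, the learner's random choices, and an arbitrary sequence of labels $y_1,\dots,y_i$ with $i\le t$. Let $\Pi$ be the orthogonal projection onto the span of the $\bar\phi(y_l)$. Let $w$ be the point that the learner would produce after the answers $(G\bar\phi(y_l),b(y_l))$. Set $w=0$ if this point is undefined or has norm above $W$. Define $v=\Pi G^\top w$, so that

$$\langle G\phi_x(y),w\rangle-\langle\phi_x(y),v\rangle=\langle G(I-\Pi)\phi_x(y),w\rangle .$$

The vector $w$ is a function of $G\Pi$, which is independent of $G(I-\Pi)$. Conditionally on $G\Pi$, the right side is a centered Gaussian with variance at most $4W^2/N\le72/N$. For given $x$ and $y$, (3) thus fails with probability at most $2e^{-N\theta^2/144}$.

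Since $\Pi$ has rank at most $t$, we have $\Pr[\|G\Pi\|>1+\sqrt{t/N}+\lambda]\le e^{-N\lambda^2/2}$ for $\lambda>0$ (Davidson and Szarek, 2001). For $N\ge4t$, it follows that $\|v\|\le2W$ except with probability $e^{-N/8}$.

Take a union bound over all $x$ and $y$ and over the at most $|\mathcal Y|^{t+1}$ sequences. For some $N=O(\theta^{-2}t\log(|\mathcal X||\mathcal Y|))$, all the stated properties hold together with probability at least $0.9$ over $G$. This $N$ is polynomial in $n$, $t$ and $1/\Delta$.

Averaging over the sample and the learner's random choices, we find a fixed $G$ for which the properties hold with probability at least $0.9$. Since (2) depends only on $G$, it holds surely for this choice. □

The last lemma is standard, and we include it for completeness.

**Lemma 4.** *For every learner with $n$ examples, some task with two labels has $\mathbb E\operatorname{exc}(\hat w)\ge b/4$, where $b=\min\{\Delta,CR^2/(2n)\}$.*

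*Proof.* Take $2n$ equally likely inputs. On input $i$, the wrong label has loss $b$ and vector $R\chi_ie_i$, where the $\chi_i$ are independent uniform signs. Then

$$F_P(w)=\sum_{i=1}^{2n}\left(\frac{w_i^2}{2C}+\frac{\max\{0,b-R\chi_iw_i\}}{2n}\right).$$

The minimum of each term is at most $b^2/(2CR^2)\le b/(4n)$. If input $i$ is not in the sample, then $\hat w_i$ is independent of $\chi_i$, and the term has conditional expectation at least $b/(2n)$. At least $n$ inputs are missing from the sample. So the excess is at least $b/4$ on average over the signs, and hence for some choice of them. □
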